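# Loss Decomposition and Maximal Correlation Kernel

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main result of Xu and Zheng on the support vector machine (SVM). For balanced labels and strong enough regularization, kernel SVM is a nearest centroid classifier, agrees with the kernelized discriminative model, and has minimum prediction error on the maximal correlation kernel. The proof rests on one identity, which writes the SVM loss as a constant plus two nonnegative terms. Both loss bounds and the optimal parameters can be read off from it. The argument needs no duality, modal decomposition, or projection operators. The identity also yields a sharp upper bound on the loss and shows why the choice of bias matters.

## I. Introduction

A kernel classifier maps data into a feature space and applies a linear rule there. The support vector machine (SVM) [1] finds this rule by convex optimization, so its dependence on the kernel is usually implicit. Xu and Zheng [2] made the dependence explicit for balanced binary labels. They bounded the optimal loss at every level of regularization and solved the problem above a threshold [2, Theorem 1]. They then expressed the prediction through the Hirschfeld–Gebelein–Rényi maximal correlation function [2, Theorem 2], and deduced that the kernel built from this function gives minimum prediction error.

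Strongly regularized SVMs had also been studied earlier. Hastie *et al.* [3] and Carmichael and Marron [4] used the Karush–Kuhn–Tucker (KKT) conditions to show that, for balanced classes, the weight is parallel to the difference of the class means. For SVM without a bias, van Rooyen, Menon, and Williamson [5], [6] obtained the classical mean classifier [7, Section 1.2] by observing that the hinge loss is linear on small scores.

In this paper, we prove Theorems 1 and 2 of [2] and the optimality of the maximal correlation kernel, at full strength and from the definitions. As in [2], [5], [6], we start from the linear part of the hinge loss. We keep the remainder, however, so that a single identity replaces the separate lower and upper estimates. Conditioning on the label and on the data then identifies all the decision rules involved. Finally, we use the identity to describe the optimal biases and to sharpen the loss bound. The separate results of [2] on logistic regression and the Fisher kernel are not considered here.

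## II. Preliminaries and Notations

Let $(X,Y)$ follow the empirical distribution of samples $(x_i,y_i)\in\mathcal X\times\{-1,1\}$, $i=1,\dots,n$. All expectations are therefore finite sums. As in [2, Section IV], the labels are balanced:
$$\mathbb E[Y]=0. \tag{1}$$
We write $z^+\triangleq\max\{z,0\}$, set $\operatorname{sgn}(0)=1$, and break ties between labels in favor of $1$.

### A. Feature Space

A feature is a map $f\colon\mathcal X\to\mathcal V$, where $\mathcal V$ is a real inner product space of any dimension. We associate with it
$$\tilde f\triangleq f-\mathbb E[f(X)],\qquad m\triangleq\mathbb E[Yf(X)],\qquad s(x)\triangleq\langle m,\tilde f(x)\rangle .$$
By (1), we also have $m=\mathbb E[Y\tilde f(X)]$.

### B. Kernel

A kernel is a function $k(x,x')=\langle f(x),f(x')\rangle$ for some feature $f$. These are exactly the positive semidefinite kernels [7, Section 2.2]. Centering $k$ in both arguments gives, by bilinearity,
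$$\tilde k(x,x')=\langle\tilde f(x),\tilde f(x')\rangle .$$
The operator of $\tilde k$ and the kernelized discriminative model (KDM) of [2] are, respectively,
$$[\tau(u)](x)\triangleq\mathbb E[\tilde k(X,x)u(X)],\qquad P^{(k)}_{Y|X}(y|x)\triangleq\tfrac12\left(1+\mathbb E[\tilde k(X,x)\mid Y=y]\right).$$
The KDM prediction $\hat y^{(k)}(x)$ is the label that maximizes $P^{(k)}_{Y|X}(y|x)$.

### C. Maximal Correlation

The maximal correlation $\varrho$ is the largest value of $\mathbb E[u(X)g(Y)]$ over real functions $u,g$ with zero mean and unit variance. By (1), the only choices of $g$ are $g(y)=\pm y$. We fix $g(y)=y$, as in [2], and denote the maximizing $u$ by $f^*$. Whenever $f^*$ appears, $X$ and $Y$ are assumed dependent, as its definition in [2] requires.

Let $\eta(x)\triangleq\mathbb E[Y\mid X=x]$ on the support of $X$. This function has zero mean, and $\mathbb E[u(X)Y]=\mathbb E[u(X)\eta(X)]$. By the Cauchy–Schwarz inequality, $f^*$ is the normalization of $\eta$, that is,
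$$\eta=\varrho f^*,\qquad \varrho>0. \tag{2}$$
This relation is classical (cf. [8]). Since $P_{Y|X}(y|x)=\frac12(1+y\eta(x))$, our $\varrho$ and $f^*$ agree with those of [2]. The *maximal correlation kernel* is $k^*(x,x')\triangleq f^*(x)f^*(x')$.

### D. Binary Classification

For $w\in\mathcal V$ and $b\in\mathbb R$, let $h(x)\triangleq\langle w,f(x)\rangle+b$. Given $\lambda>0$, the SVM loss and its optimal value are
$$L(w,b)\triangleq\mathbb E\left[(1-Yh(X))^+\right]+\frac\lambda2\|w\|^2,\qquad L^*\triangleq\inf_{w,b}L(w,b).$$
The prediction $\hat y_{\mathsf{SVM}}$ is $\operatorname{sgn}(h)$ at a minimizer. In the regime studied below the optimal bias need not be unique, and we make the same choice as [2, Theorem 1], namely $\mathbb E[h(X)]=0$. Kernel SVM on $k$ is SVM on any feature representing $k$, and its prediction is written $\hat y^{(k)}_{\mathsf{SVM}}$.

## III. Support Vector Machine Analysis

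### A. SVM on Given Features

For a feature $f$, define
$$\hat L\triangleq1-\frac{\|m\|^2}{2\lambda},\qquad M\triangleq\max_i\|\tilde f(x_i)\|,\qquad\lambda_{\mathrm T}\triangleq M\|m\| .$$
In [2], the maximum is taken over all of $\mathcal X$. This can only increase $\lambda_{\mathrm T}$, so that version follows from ours. The value $\lambda=0$ is excluded because $\hat L$ is then undefined.

**Theorem 1** ([2, Theorem 1]). *For every feature $f$ and every $\lambda>0$,*
$$\hat L\le L^*\le\hat L+\left(\frac{\lambda_{\mathrm T}}{\lambda}-1\right)^+. \tag{3}$$
*If $\lambda\ge\lambda_{\mathrm T}$, then $L^*=\hat L$, and the unique minimizer with $\mathbb E[h(X)]=0$ is*
$$w_0\triangleq m/\lambda,\qquad b_0\triangleq-\langle w_0,\mathbb E[f(X)]\rangle .$$
*In this case, for all $x\in\mathcal X$,*
$$\hat y_{\mathsf{SVM}}(x)=\operatorname{sgn}(s(x))=\arg\min_{y}\big\|f(x)-\mathbb E[f(X)\mid Y=y]\big\|. \tag{4}$$

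*Proof:* We have $(1-z)^+=1-z+(z-1)^+$, and (1) gives $\mathbb E[Yh(X)]=\langle w,m\rangle$. Completing the square, we obtain
$$\boxed{\,L(w,b)=\hat L+\frac\lambda2\|w-w_0\|^2+\mathbb E\left[(Yh(X)-1)^+\right].} \tag{5}$$
The last two terms are nonnegative. At $(w_0,b_0)$ the square vanishes, and $Yh(X)=Ys(X)/\lambda\le\lambda_{\mathrm T}/\lambda$ by Cauchy–Schwarz. This proves (3). For $\lambda\ge\lambda_{\mathrm T}$, it also shows that $(w_0,b_0)$ is optimal, that every minimizer has $w=w_0$, and that the prediction is $\operatorname{sgn}(s)$.

Since $1+yY$ is twice the indicator of $\{Y=y\}$,
$$\mathbb E[\tilde f(X)\mid Y=y]=\mathbb E[(1+yY)\tilde f(X)]=ym. \tag{6}$$
The squared distance in (4) is thus $\|\tilde f(x)\|^2+\|m\|^2-2ys(x)$, which is smallest at $y=\operatorname{sgn}(s(x))$. ∎

### B. Kernel SVM

The threshold $\lambda_{\mathrm T}$ depends only on the kernel, because $M^2=\max_i\tilde k(x_i,x_i)$ and $\|m\|^2=n^{-2}\sum_{i,j}y_iy_jk(x_i,x_j)$.

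**Theorem 2** ([2, Theorem 2]). *For every kernel $k$, every positive $\lambda\ge\lambda_{\mathrm T}$, and all $x\in\mathcal X$,*
$$\hat y^{(k)}_{\mathsf{SVM}}(x)=\operatorname{sgn}\big([\tau(f^*)](x)\big)=\hat y^{(k)}(x).$$

*Proof:* From (2) and (6), respectively,
$$\varrho\,[\tau(f^*)](x)=\mathbb E[\tilde k(X,x)Y]=s(x),\qquad P^{(k)}_{Y|X}(y|x)=\tfrac12\big(1+ys(x)\big).$$
Together with (4), this shows that all three rules equal $\operatorname{sgn}(s(x))$. ∎

The optimality of $k^*$ now amounts to computing its function $s$.

**Corollary 1** (cf. [2, Section IV-C]). *For the kernel $k^*$, we have $\lambda_{\mathrm T}=\max_i|\eta(x_i)|\le1$. When $\lambda\ge\lambda_{\mathrm T}$, kernel SVM on $k^*$ is the maximum a posteriori (MAP) rule, and so minimizes $\mathbb P(\hat y(X)\ne Y)$ over all classifiers $\hat y$.*

*Proof:* Take $f=f^*$. By (2), $m=\mathbb E[\eta(X)f^*(X)]=\varrho$. Hence $s=\eta$ and $\lambda_{\mathrm T}=\max_i|\eta(x_i)|$. The prediction $\operatorname{sgn}(\eta(x))$ maximizes $P_{Y|X}(y|x)=\frac12(1+y\eta(x))$, which is the probability that the answer $y$ is correct given $X=x$. ∎

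This completes the proof of the main result. The formulas of [2] for projection kernels follow in the same way. Suppose the coordinates of $f$ form an orthonormal basis of a space $\mathcal G$ of zero-mean functions in $L^2(P_X)$. Then $m_j=\varrho\,\mathbb E[f^*(X)f_j(X)]$, so $s=\varrho\,\Pi(f^*;\mathcal G)$, where $\Pi$ denotes orthogonal projection. For $\lambda\ge\lambda_{\mathrm T}$, the optimal loss is therefore $1-\varrho^2\|\Pi(f^*;\mathcal G)\|^2/(2\lambda)$.

### C. Relationship to Other Proofs

*1) The original proof:* The only earlier proof of the full statement known to us is that of [2]. The table lists the steps that are removed or merged.

| Claim | Argument in [2] | Argument here |
|---|---|---|
| Loss bounds and optimal parameters | An auxiliary two-sided bound on $\mathbb E[Z^+]$ and two chains of inequalities | Identity (5) |
| Centroid rule and KDM rule | Two separate computations | Equation (6) |
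| Formula with $\tau(f^*)$ | Modal decomposition and a change of measure to $P_XP_Y$ | Conditioning on $X$ |
| Optimality of $k^*$ | Theorem 2, the projection property of kernels, and the modal form of the MAP rule | $s=\eta$ |

Completing the square and applying Cauchy–Schwarz at $(w_0,b_0)$ already occur in [2]. For Theorem 1, the simplification consists of carrying out these steps within one exact equation.

*2) The KKT conditions:* The arguments in [3], [4] introduce slack variables and multipliers for each sample, and invoke the optimality conditions of convex programming. They identify the weight for large $\lambda$. Identity (5) needs none of this apparatus, and gives (3) for every $\lambda$.

*3) The linear loss:* The shortest related argument we know is that of [5], [6]. It treats SVM without a bias and assumes $\lambda\ge\sup_x\|f(x)\|^2$ [5, Proposition 8]. For a centered feature, this threshold is at least $M^2\ge\lambda_{\mathrm T}$. To reach Theorem 1 from there, one must still handle the bias, lower the threshold, and bound the loss below it. Identity (5) covers all three at once.

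## IV. Optimal Biases and a Sharp Bound

We record two further consequences of (5), neither of which was needed above. First, setting both nonnegative terms to zero recovers the initial part of the regularization path found by Hastie *et al.* [3]. Appendix A contains the proof.

**Proposition 1.** *Let $a_y\triangleq\max\{ys(x_i):y_i=y\}$ for $y=\pm1$. Then $L(w,b)=\hat L$ if and only if*
$$w=w_0\qquad\text{and}\qquad\frac{a_{-1}}{\lambda}-1\le b-b_0\le1-\frac{a_1}{\lambda}.$$
*In particular, the value $\hat L$ is attained if and only if $\lambda\ge(a_1+a_{-1})/2$.*

**Remark 1.** The choice of bias is an essential part of the statements about predictions, both here and in [2]. If $\lambda>2\lambda_{\mathrm T}$, then $(w_0,b_0+\frac12)$ is also a minimizer, since $a_{\pm1}\le\lambda_{\mathrm T}$. Its score $s/\lambda+\frac12$ is positive on every sample. It therefore has prediction error $\frac12$, even for the kernel $k^*$.

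Second, the upper bound in (3) came from making the square in (5) vanish. Making the last term vanish instead gives a better bound, as shown in Appendix B.

**Proposition 2.** *If $0<\lambda<\lambda_{\mathrm T}$, then*
$$L^*-\hat L\le\frac{(\lambda_{\mathrm T}-\lambda)^2}{2\lambda M^2}\le\frac12\left(\frac{\lambda_{\mathrm T}}{\lambda}-1\right). \tag{7}$$
*The first inequality is an equality whenever $f$ is real-valued and $\tilde f(X)\in\{-M,M\}$.*

## V. Conclusion

For balanced labels, the SVM loss is the sum of a constant, a squared distance to a scaled difference of class means, and the average excess of the margins over one. This decomposition and two conditional expectations suffice to prove the SVM theorems of [2] and the optimality of the maximal correlation kernel. The decomposition also determines all minimizers under strong regularization and gives a sharp loss bound below the threshold.

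## Appendix

### A. Proof of Proposition 1

Put $c=b-b_0$. By (5), $L(w,b)=\hat L$ exactly when $w=w_0$ and $y_i(s(x_i)/\lambda+c)\le1$ for all $i$. The samples with $y_i=1$ give $c\le1-a_1/\lambda$, and the others give $c\ge a_{-1}/\lambda-1$. Such a $c$ exists exactly when $a_1+a_{-1}\le2\lambda$. ∎

### B. Proof of Proposition 2

Take $w=m/\lambda_{\mathrm T}$ and $b=-\langle w,\mathbb E[f(X)]\rangle$. Then $|h(X)|\le1$, so (5) gives
$$L(w,b)-\hat L=\frac\lambda2\|m\|^2\left(\frac1\lambda-\frac1{\lambda_{\mathrm T}}\right)^2=\frac{(\lambda_{\mathrm T}-\lambda)^2}{2\lambda M^2}.$$
Since $\|m\|\le M$, we have $\lambda_{\mathrm T}-\lambda\le M^2$, and (7) follows.

Now suppose $\tilde f(X)=MU$ with $U\in\{-1,1\}$, so that $\mathbb E[U]=0$. Replacing $f$ by $-f$ if necessary, we may assume $r\triangleq\mathbb E[UY]\in(0,1]$. Then $m=rM$ and $\lambda_{\mathrm T}=rM^2$, and each of the events $\{U=Y=1\}$ and $\{U=Y=-1\}$ has probability $(1+r)/4$.

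For arbitrary $(w,b)$, write $h(X)=tU+c$ with $t=Mw$. Keeping only these two events gives
$$\mathbb E\left[(Yh(X)-1)^+\right]\ge\frac{1+r}{4}\left[(t+c-1)^++(t-c-1)^+\right]\ge\frac{1+r}{2}(t-1)^+\ge r(t-1)^+ .$$
Hence, by (5),
$$L(w,b)\ge1-r\min\{t,1\}+\frac{\lambda t^2}{2M^2}.$$
As $\lambda<rM^2$, the right side decreases for $t\le1$ and increases for $t\ge1$. Its minimum is
$$1-r+\frac{\lambda}{2M^2}=\hat L+\frac{(\lambda_{\mathrm T}-\lambda)^2}{2\lambda M^2},$$
which matches the upper bound. ∎

## References

[1] C. Cortes and V. Vapnik, "Support-vector networks," *Machine Learning*, vol. 20, pp. 273–297, 1995.

[2] X. Xu and L. Zheng, "Kernel subspace and feature extraction," arXiv:2301.01410, 2023.

[3] T. Hastie, S. Rosset, R. Tibshirani, and J. Zhu, "The entire regularization path for the support vector machine," *Journal of Machine Learning Research*, vol. 5, pp. 1391–1415, 2004.

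[4] I. Carmichael and J. S. Marron, "Geometric insights into support vector machine behavior using the KKT conditions," arXiv:1704.00767, 2017.

[5] B. van Rooyen, A. K. Menon, and R. C. Williamson, "Learning with symmetric label noise: The importance of being unhinged," arXiv:1505.07634, 2015.

[6] B. van Rooyen, A. K. Menon, and R. C. Williamson, "Sparse robust classification via the kernel mean," arXiv:1506.01520, 2015.

[7] B. Schölkopf and A. J. Smola, *Learning with Kernels*. MIT Press, 2002.

[8] A. Rényi, "On measures of dependence," *Acta Mathematica Academiae Scientiarum Hungaricae*, vol. 10, pp. 441–451, 1959.
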